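# The Price of Not Going Back When Learning Linear Parsers from User Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic parser can learn by asking its user about individual parsing steps. Yao et al. (2020) found that this saves most of the annotations needed for full supervision. We study how much saving can be guaranteed when the user is truthful and the target is a linear parser with margin $\gamma$ and $T$ steps. With unlimited computation, $\tilde\Theta(1/(\gamma^2\epsilon))$ annotations are necessary and sufficient in the worst case for exact-match error $\epsilon$, and the parser never has to retract a decision. Efficient learners are in a different position. Assuming subexponential hardness of Learning with Errors, the worst-case cost for polynomial-time learners that may go back $r$ times per question is

$$\tilde\Theta\Big(\frac1{\gamma^2}\Big[\frac1\epsilon+\Big(\frac T\epsilon\Big)^{\frac1{r+1}}\Big]\Big),$$

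for $1/T\le\gamma\le1/\mathrm{polylog}(T)$ and $1/T\le\epsilon\le1/16$. In the forward-only protocol of Yao et al., full supervision is therefore optimal among efficient learners up to polylogarithmic factors. We also determine the cost under a cap on annotations per question, and prove unconditional lower bounds for statistical query learners.

## 1 Introduction

Annotating complete semantic parses is expensive, so it is attractive to learn them from the people who use the system. The NEIL algorithm of Yao et al. (2020) builds a parse step by step, consults the user when it is unsure, and retrains on what it collects. On WikiSQL it comes within about two points of full supervision with less than a tenth of the annotations.

The analysis of NEIL bounds its loss of accuracy by the rate of confident mistakes. It does not bound the number of annotations, and it leaves three natural routes to a better algorithm: (1) *better confidence estimation*, (2) *better initialization*, and (3) *learning from invalid demonstrations*. An invalid demonstration arises when an earlier mistake went unnoticed, so that the user can only answer "None of the above." NEIL gives such answers weight zero, and its authors report that negative weights harmed training.

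In this paper, we determine how far these routes lead in the worst case. We take a favorable setting, where the user never errs and some linear parser is always right with margin $\gamma$. Here an invalid demonstration is very informative. It certifies that some earlier step was wrong, and a learner with unlimited time can use it to save nearly a factor of $T$.

We show that an efficient learner must, in general, find out *which* step was wrong. Its cost then depends on a feature of the interface that NEIL fixes implicitly: how often the parser may **undo** part of a parse. Table 1 summarizes the result.

| Running time | Undos per question | Worst-case annotations |
|---|---|---|
| Unlimited | any number, including 0 | $\gamma^{-2}/\epsilon$ |
| Polynomial | 0 (as in NEIL) | $\gamma^{-2}\,T/\epsilon$ |
| Polynomial | 1 | $\gamma^{-2}\,[1/\epsilon+\sqrt{T/\epsilon}\,]$ |
| Polynomial | $r$ | $\gamma^{-2}\,[1/\epsilon+(T/\epsilon)^{1/(r+1)}]$ |

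*Table 1: Each entry is tight up to polylogarithmic factors. The polynomial-time lower bounds assume subexponential hardness of Learning with Errors (LWE), $1/T\le\gamma\le1/\mathrm{polylog}(T)$ and $1/T\le\epsilon\le1/16$.*

The lower bound allows any efficient confidence estimator, training loss and output model. It also survives a free initial training set that is only a polylogarithmic factor too small to solve the task alone.

We add two results. First, under the same conditions, we find the number of user questions needed when each question may trigger at most $k$ interactions. Second, we prove lower bounds for statistical query learners without any hardness assumption. For small $\gamma$, such a learner needs $T^{\Omega(1/\gamma^2)}$ queries to match the unlimited-time learner.

## 2 Related Work

**Interactive Semantic Parsing.** Our protocol idealizes MISP (Yao et al., 2019) as it is used by NEIL. We keep two properties stressed by Yao et al. (2020): a parse counts only if all of it is correct, and an uncorrected mistake can make later interactions invalid. We know of no earlier computational lower bound for this protocol.

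**Imitation Learning.** DAgger (Ross et al., 2011) labels every visited state. Later work studies selective queries (Sekhari et al., 2023), the role of the horizon (Foster et al., 2024) and the cost per annotated state (Li and Zhang, 2025).

Two recent results are closest to the ends of our trade-off. Mousavi-Hosseini and Erdogdu (2026) use the same margin condition and learn from a number of process-reward queries that is linear in the sequence length. Rajaraman et al. (2026) learn mistake-bounded semiautomata with $O(\log T)$ queries per example. We show when the linear dependence is forced, and give the rates between linear and logarithmic. Backtracking has also been studied as an aid to generation (Botta et al., 2025), whereas we study its effect on learning.

**Computational Limits of Learning.** Cryptographic gaps between efficient and inefficient sample complexity are classical (e.g., Servedio, 2000). For linear models, related gaps are known under label noise (Diakonikolas et al., 2023), under misspecification (Rohatgi et al., 2025), and when intermediate steps are hidden (Joshi et al., 2025). Our tasks are noiseless and realizable, and every step can be queried.

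An invalid demonstration resembles a bag label in multiple-instance learning. That problem has sample complexity logarithmic in the bag size (Sabato and Tishby, 2012) and is connected to learning DNF (Auer et al., 1998). Our hard bags come from an idea of Klivans and Sherstov (2009), who express decryption in Regev's (2009) cryptosystem through polynomial thresholds. What we add is a reduction that makes such bags hard for a learner that *can* ask for individual labels, with tight dependence on $T$, $\gamma$, $\epsilon$ and $r$ together.

## 3 Preliminaries

A *task* has a distribution over questions $q$, each with one gold parse $a^*_{1:T}$. A state $s=(q,u)$ consists of a question and a partial parse $u$. It has at most $A$ legal actions, with known features $\phi(s,a)$ in the unit ball of $\mathbb R^d$. The task has *margin* $\gamma\le1$ if some $w^*$ with $\|w^*\|\le1$ satisfies

$$\langle w^*,\phi(s,a_t^*)-\phi(s,a)\rangle\ge\gamma$$

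at every gold state $s=(q,a^*_{1:t-1})$ and for every legal $a\ne a^*_t$. The *greedy parse* of a vector $w$ maximizes $\langle w,\phi(s,a)\rangle$ at each step, with a fixed rule for ties.

Questions arrive independently, one at a time. On each, the learner starts from the empty parse and has three operations.

- **Extend** $u$ by any legal action.
- **Ask** the user, provided $|u|<T$. If $u$ is a prefix of the gold parse, the answer is the next gold action. Otherwise it is $\bot$ ("None of the above"). Each request is one *annotation*.
- **Undo**, which replaces $u$ by any shorter prefix of it. This is allowed $r$ times per question.

The learner may store everything, but cannot reopen an earlier dialogue. NEIL has $r=0$. So does the *Full Expert* baseline, which asks at every step.

A learner *succeeds* if, on every task with margin $\gamma$, with probability at least $3/4$ it outputs a parser whose exact-match error is at most $\epsilon$. This parser may be any program that runs without a user. A learner is *efficient* if it and its output run in time polynomial in $T,A,d,1/\gamma,1/\epsilon$. Tildes hide polylogarithmic factors in $T,A,1/\gamma,1/\epsilon$.

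**Example.** In a *selection task*, a question is a list of at most $T$ vectors $v_1,v_2,\dots$, such as encodings of candidate table columns. At step $t$ the parser skips the candidate (action 0, feature $0$) or selects it (action 1, feature $v_t$). After a selection or the end of the list, only action 0 is legal. The gold parse selects the first $t$ with $\langle w^*,v_t\rangle>0$, if there is one. The margin condition holds when $|\langle w^*,v_t\rangle|\ge\gamma$ for all $t$. All our lower bounds use selection tasks.

## 4 Learning Parsers with and without Undo

In this section, we present two learners. Both use the Perceptron update at the first wrong step (Collins and Roark, 2004). If the greedy parse $\hat a_{1:T}$ of $w$ first errs at step $j$, in state $s_j$, the update is

$$w\leftarrow w+\phi(s_j,a_j^*)-\phi(s_j,\hat a_j).\tag{1}$$

They differ in how they deal with not knowing $j$. Both stop after a long enough run of questions without an update (Appendix A.1).

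### 4.1 Searching for the Mistake

Asking at $\hat a_{1:t-1}$ reveals whether $j<t$, $j=t$ or $j>t$, where $j=\infty$ for a correct parse. When $j=t$ it also reveals $a^*_j$. We call this request a *probe at $t$*. The learner SEARCH probes until it finds $j$, and then applies Eq. (1).

Moving a probe to the left costs an undo, so this is a form of the egg-dropping puzzle. The number of positions that $k$ probes and $r$ undos can cover is

$$f(k,r)=\sum_{i=1}^{r+1}\binom ki .$$

### 4.2 Guessing the Mistake

The learner BRANCH tries every possible update instead. It combines halving (Littlestone, 1988) with the weighted copies of Auer and Long (1999). It keeps a population of vectors with masses. A prefix is *popular* if the members whose greedy parses begin with it hold more than half of the total mass. Its parser outputs the popular complete parse, if there is one.

> **Algorithm 1: BRANCH**
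>
> Start with the vector $0$, of mass 1 and depth 0. For each question:
>
> 1. Ask at the longest popular prefix $u$ with $|u|<T$.
> 2. If the answer is an action $a$ and $ua$ is popular, go to the next question.
> 3. Otherwise, make an *update*. If the answer is $\bot$, remove the members whose parses begin with $u$. If it is $a$, remove those whose parses do not begin with $ua$.
> 4. Give each removed member one child for every step $j$ and legal action $a'$, by applying Eq. (1) to its own parse with $a'$ in place of $a_j^*$. A child has $1/(2TA)$ of its parent's mass and depth one greater.
> 5. Discard members of depth greater than $4/\gamma^2$.

## 5 Theoretical Analysis

We first bound the cost of the two learners, and then show that efficient learners cannot substantially beat SEARCH. Complete proofs are in the appendices.

### 5.1 Cost Bound with Unlimited Computation

**Theorem 5.1.**

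(a) *BRANCH succeeds with $\tilde O(1/(\gamma^2\epsilon))$ questions, one annotation per question and no undo. Its running time is $(2TA)^{O(1/\gamma^2)}\mathrm{poly}(d,1/\epsilon)$.*

(b) *Let $T\ge16$, $\gamma\le1/6$ and $\epsilon\le1/16$, with $d$ unrestricted. Every successful learner needs $\Omega(1/(\gamma^2\epsilon))$ expected annotations on some task, even with unlimited undos. If the user replaces each $\bot$ by the greedy action of $w^*$ in the queried state, the bound becomes $\Omega(T/(\gamma^2\epsilon))$.*

Statistically, then, invalid demonstrations are worth nearly a factor of $T$, and undos are worth at most logarithmic factors.

### 5.2 Cost Bound of Efficient Learners

**Theorem 5.2.** *For every $r\ge0$, SEARCH is efficient and can be run so that it succeeds with either of the following costs:*

(a) *$\tilde O\big(\gamma^{-2}[1/\epsilon+(T/\epsilon)^{1/(r+1)}]\big)$ annotations in total;*

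(b) *$\tilde O\big((\gamma^2\epsilon)^{-1}[1+T/f(k,r)]\big)$ questions with at most $k$ annotations each, for any $k\ge1$.*

For the converse we use LWE (Regev, 2009) against circuits.

**Assumption 5.1.** There are a modulus $p\le\mathrm{poly}(\ell)$ divisible by 8 and a noise distribution on the integers in $[-p/8,p/8]$ with the following property. For all large $\ell$, no circuit of size $S(\ell)$ distinguishes independent samples $(x,\langle x,z\rangle+e\bmod p)$ from uniform samples with advantage $1/S(\ell)$. Here $x$ and the shared secret $z$ are uniform in $\mathbb Z_p^\ell$, and $e$ is noise. The *polynomial* version requires this for every polynomial $S$. The *subexponential* version requires it for $S=2^{\ell^c}$ with some $c>0$.

**Theorem 5.3.** *Under subexponential LWE, let $\lambda=\lceil(\ln T)^b\rceil$ for a large enough constant $b$. Under polynomial LWE, let $\lambda=\lceil T^\eta\rceil$ for any fixed $\eta\in(0,1)$. Consider an efficient learner that succeeds with $r$ undos per question. For all large $T$, all $1/T\le\gamma\le1/\lambda$ and all $1/T\le\epsilon\le1/16$:*

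(a) *on some task with $A=2$ and $d\le\gamma^{-2}$, its expected number of annotations is at least*

$$\frac1{\lambda^4\gamma^2}\Big[\frac1\epsilon+\Big(\frac T\epsilon\Big)^{\frac1{r+1}}\Big];$$

(b) *if it uses at most $n$ questions with at most $k$ annotations each, then*

$$n\ge\frac1{\lambda^4\gamma^2\epsilon}\Big[1+\frac T{f(k,r)}\Big].$$

*Both bounds hold even if the learner first receives $\lfloor1/(\lambda^4\gamma^2\epsilon)\rfloor$ fully annotated random questions for free.*

The proof divides the candidates of a selection task into short blocks. Each block encrypts one bit, which says whether the gold selection lies inside it. A $\bot$ answer reveals something about these bits, but knowing plaintexts does not help an efficient learner to decrypt. The learner gains nothing until it asks *inside* the right block, and it has to search for that block blindly. We bound the cost of blind search and make the learner repeat it for about $1/(\gamma\lambda)^2$ independent keys.

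The same reduction has a consequence that mentions no cryptography.

**Corollary 5.4.** *Fix $r\ge0$ and $\eta>0$. Suppose that an efficient learner with $r$ undos succeeds at $\epsilon=1/16$ using $T^{1/(r+1)-\eta}\,\mathrm{poly}(d,1/\gamma)$ expected annotations. Then DNF formulas are PAC learnable in polynomial time.*

**Remarks.** At $r=0$, Theorem 5.3(a) matches Full Expert with Perceptron training. Under its assumptions, none of the three routes in Section 1 improves on that baseline by more than a factor $\tilde O(\lambda^4)$ in the worst case. A single undo already changes the dependence on $T$ from linear to a square root.

Some restriction on $\gamma$ is necessary, because BRANCH is efficient when $\gamma$ is constant. The theorem also holds if every $\bot$ comes with the greedy action of $w^*$ in the queried state, as in DAgger. In our tasks that action is always 0 until the learner asks inside the right block.

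### 5.3 Cost Bound of Statistical Query Learners

Statistical queries (Feldman et al., 2017) model training through averages, such as clipped gradients of a weighted log-likelihood. In our setting, a query specifies a dialogue strategy with at most $k$ annotations and $r$ undos. It also specifies a $[0,1]$-valued function of the question and the resulting dialogue. If this function has mean $\mu$, the oracle may return any value within

$$\max\big\{1/n,\sqrt{\mu(1-\mu)/n}\big\}$$

of $\mu$. This is roughly the accuracy given by $n$ questions. Each query may use a different strategy, and computation is unrestricted.

**Theorem 5.5.** *There are constants $c,C>0$ such that the following holds for large $T$ and $1/T\le\gamma\le1/48$. Suppose that a learner with $L\ge1$ statistical queries succeeds at $\epsilon=1/2$ against every such oracle. Let $F=\min\{f(k,r),T\}$.*

(a) *If $\gamma^{-2}\ge C\ln(40L)\ln^3T$, then*

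$$n\ge\frac{c\,T}{F\gamma^2\ln(40L)\ln^4T}.$$

(b) *Let $\eta\in(0,1)$, $\gamma\le c\eta^2$ and $T\ge T_0(\eta)$. If $L\le T^{c\eta^4/\gamma^2}$, then $n\ge T^{1-\eta}/F$.*

**Remarks.** For polynomial $L$, part (a) recovers the rate of Theorem 5.2(b) at constant error. Part (b) also covers small constant margins. With $k=1$ it says that $T^{\Omega(1/\gamma^2)}$ queries are needed to get below $n=T^{0.99}$. The exponent has the same order as in the running time of BRANCH.

## 6 Conclusion and Future Work

For linear parsers, an answer of "None of the above" carries enough information to remove nearly all dependence on the parse length. Under LWE, an efficient learner cannot extract this information in the worst case. Its cost is the cost of locating mistakes, and undos reduce that cost.

These bounds concern long parses and worst-case features, so they do not conflict with the savings observed on short WikiSQL queries. One direction for future work is to find conditions on the features under which invalid demonstrations can be used efficiently. Another is to determine the trade-off when users make mistakes.

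## References

- D. Angluin. 1988. Queries and concept learning. *Machine Learning*.
- P. Auer and P. Long. 1999. Structural results about on-line learning models with and without queries. *Machine Learning*.
- P. Auer, P. Long, and A. Srinivasan. 1998. Approximating hyper-rectangles: Learning and pseudorandom sets. *JCSS*.
- E. Botta et al. 2025. On the query complexity of verifier-assisted language generation. arXiv:2502.12123.
- M. Collins and B. Roark. 2004. Incremental parsing with the perceptron algorithm. *ACL*.
- S. Dasgupta. 2004. Analysis of a greedy active learning strategy. *NIPS*.
- I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, and N. Zarifis. 2023. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. 2017. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*.
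- D. Foster, A. Block, and D. Misra. 2024. Is behavior cloning all you need? arXiv:2407.15007.
- N. Joshi et al. 2025. A theory of learning with autoregressive chain of thought. *COLT*.
- A. Klivans and A. Sherstov. 2009. Cryptographic hardness for learning intersections of halfspaces. *JCSS*.
- Y. Li and C. Zhang. 2025. Interactive and hybrid imitation learning: Provably beating behavior cloning. *NeurIPS*.
- N. Littlestone. 1988. Learning quickly when irrelevant attributes abound. *Machine Learning*.
- A. Mousavi-Hosseini and M. Erdogdu. 2026. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957.
- E. Nelson. 1973. The free Markoff field. *Journal of Functional Analysis*.
- N. Rajaraman et al. 2026. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721.
- O. Regev. 2009. On lattices, learning with errors, random linear codes, and cryptography. *JACM*.
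- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. Foster. 2025. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*.
- S. Ross, G. Gordon, and J. A. Bagnell. 2011. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.
- S. Sabato and N. Tishby. 2012. Multi-instance learning with any hypothesis class. *JMLR*.
- R. Schapire. 1990. The strength of weak learnability. *Machine Learning*.
- A. Sekhari, K. Sridharan, W. Sun, and R. Wu. 2023. Selective sampling and imitation learning via online regression. *NeurIPS*.
- R. Servedio. 2000. Computational sample complexity and attribute-efficient learning. *JCSS*.
- Z. Yao, Y. Su, H. Sun, and W. Yih. 2019. Model-based interactive semantic parsing: A unified framework and a text-to-SQL case study. *EMNLP*.
- Z. Yao, Y. Tang, W. Yih, H. Sun, and Y. Su. 2020. An imitation game for learning semantic parsers from user interaction. *EMNLP*. arXiv:2005.00689.

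## A Upper Bounds and Statistical Lower Bounds

Appendix A.1 gives two standard tools. Appendices A.2 and A.3 prove Theorem 5.1, and Appendix A.4 proves Theorem 5.2.

### A.1 Updates and Stopping

Starting from $w=0$, Eq. (1) can be applied correctly at most $U=4/\gamma^2$ times. The state $s_j$ is gold, so each increment $\delta$ has $\langle w^*,\delta\rangle\ge\gamma$. Also $\langle w,\delta\rangle\le0$ and $\|\delta\|\le2$. After $i$ updates, $i\gamma\le\|w\|\le2\sqrt i$.

We use the usual stopping rule (Angluin, 1988). Suppose that a learner makes at most $B$ updates, and that any current parser with error above $\epsilon$ is updated on the next question with probability at least $\epsilon'$. Stop after

$$H=\lceil\ln(4(B+1))/\epsilon'\rceil$$

consecutive questions without an update. A parser with error above $\epsilon$ survives with probability at most $1/(4(B+1))$. Hence the learner succeeds, using at most $(B+1)H$ questions.

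### A.2 Cost Bound of BRANCH

Popular prefixes form a chain, so $u$ is well defined. If there is no update, maximality of $u$ forces $|ua|=T$, and the popular parse is gold. We may therefore take $\epsilon'=\epsilon$.

In an update, the removed members have wrong parses and hold at least half of the mass. Their children hold at most half of what they did. The total mass thus falls to at most $3/4$ of its value.

Call a member *sound* if it arose from $0$ by correct applications of Eq. (1). A removed sound member has a sound child, whose depth is at most $U$ by Appendix A.1. A sound member is therefore always present, and the total mass is at least $(2TA)^{-U}$. This gives

$$B\le U\ln(2TA)/\ln(4/3).$$

The population has at most $(2TA)^{U}$ members. Theorem 5.1(a) follows. ∎

### A.3 Statistical Lower Bounds

We use a hidden-point argument in the style of Dasgupta (2004). Let $D=\lfloor1/(32\gamma^2)\rfloor$ and $\Lambda=\lfloor1/(8\epsilon)\rfloor$. A question is a uniform pair $(i,l)\in[D]\times[\Lambda]$, and we call $i$ its *topic*. For each topic, draw a hidden uniform pair $(l_i,t_i)\in[\Lambda]\times[T]$. With orthonormal vectors $e_i$ and $e_{i,l,t}$, set

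$$v_t=\tfrac12e_{i,l,t}-\tfrac14e_i,\qquad w^*=\frac1{\sqrt{2D}}\sum_i(e_{i,l_i,t_i}+e_i).$$

The margin is $1/(4\sqrt{2D})\ge\gamma$. The gold parse selects step $t_i$ on question $(i,l_i)$, and selects nothing on other questions.

The questions $(i,l_i)$ have total probability at least $8\epsilon$. A successful learner therefore parses $(i,l_i)$ correctly with probability at least $\frac34\cdot\frac78=\frac{21}{32}$, on average over $i$.

Fix $i$, and let $Q_i$ count the annotations on topic $i$. Consider a reference run in which topic $i$ has no hidden pair. It is independent of $(l_i,t_i)$, and it agrees with the real run until a request is made on $(i,l_i)$. With probability at least $7/8$, none of its first $\lfloor\Lambda/8\rfloor$ requests on topic $i$ is of this kind. Its output selects $t_i$ on $(i,l_i)$ with probability at most $1/T$. The real output is thus correct on $(i,l_i)$ with probability at most

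$$\tfrac18+\tfrac1{16}+\Pr[Q_i>\Lambda/8].$$

Markov's inequality now gives $\sum_i\mathbb EQ_i=\Omega(D\Lambda)$.

If the user never answers $\bot$, the runs agree until a request is made at step $t_i$ of $(i,l_i)$. The same argument applies with $\Lambda T$ in place of $\Lambda$. This proves Theorem 5.1(b). ∎

### A.4 Cost Bound of SEARCH

**Total annotations.** We may assume $r\le\lceil\log_2(T/\epsilon)\rceil$, since further undos change the claimed bound by at most a constant factor. Let $K=\lceil(T/\epsilon)^{1/(r+1)}\rceil$.

First probe the multiples of $K^r$ and then step $T$, stopping as soon as a probe at $t$ shows $j\le t$. This takes at most $\lceil T/K^r\rceil\le\epsilon K+1$ probes. It either certifies the parse or confines $j$ to an interval of at most $K^r$ steps.

In the latter case, for $i=1,\dots,r$, undo and scan the current interval in the same way with spacing $K^{r-i}$. Each scan takes at most $K$ probes. The last scan has spacing 1, so it probes $j$ itself.

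We can take $B=U$ and $\epsilon'=\epsilon$. The number of annotations is at most $(U+1)H(\epsilon K+1)+UrK$, which proves Theorem 5.2(a).

**At most $k$ annotations per question.** Set $f(0,r)=f(k,-1)=0$. Pascal's rule gives

$$f(k,r)=f(k-1,r-1)+1+f(k-1,r).$$

To search an interval of at most $f(k,r)$ steps, probe its step number $f(k-1,r-1)+1$, or its last step if it is shorter. If $j$ lies to the right, continue there. If $j$ lies to the left and an undo remains, undo and continue there. By induction, this finds $j$ whenever the interval contains it.

Cover $[T]$ by $\lceil T/f(k,r)\rceil$ such intervals, and search a random one on each question. Then $B=U$ and $\epsilon'=\epsilon/\lceil T/f(k,r)\rceil$, which proves Theorem 5.2(b). ∎

## B Lower Bound for Efficient Learners

We first bound the power of blind search (Appendix B.1) and build blocks that hide the gold selection (Appendix B.2). Appendix B.3 combines them to prove Theorem 5.3. Appendix B.4 proves Corollary 5.4.

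### B.1 Blind Search

Divide the candidates of a selection question into consecutive blocks $1,\dots,M$. Any steps after the end of the list form block $M+1$. Let $J\in[M]\cup\{\infty\}$ be the block of the gold selection, with $J=\infty$ if there is none.

A request at $u$ *points at* the block containing the 1 in $u$. If $u$ is all zeros, it points at the block containing step $|u|+1$. A request that points at block $J$ is a *hit*. Every other answer is determined by $J$:

$$\text{the answer is }0\text{ if }u\text{ is all zeros and points before }J,\text{ and is }\bot\text{ otherwise.}\tag{2}$$

**Lemma B.1.** *Fix a deterministic strategy that does not see $J$ and makes at most $k$ requests and $r$ undos. Let $k_0$ be its number of requests when $J=\infty$. Let $\mathcal H$ be the set of $j\in[M]$ for which it makes a hit when $J=j$. Then*

$$|\mathcal H|\le\min\{f(k,r),\,k_0k^r\}.$$

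*Moreover, if $j,j+1\in[M]\setminus\mathcal H$, then $J=j$ and $J=j+1$ give the same dialogue.*

*Proof.* The undos split a dialogue into at most $r+1$ passes. For $j\in\mathcal H$, follow the dialogue up to its first hit. Mark the index of that hit. Also mark, in each pass, the first earlier request at an all-zero prefix that receives $\bot$.

A request of the second kind points past $j$. Later requests in its pass extend its prefix, so they also point past $j$. Hence the pass containing the hit has no other mark, and there are between 1 and $r+1$ marks.

The set of marks determines $j$. To see this, replay the strategy. Answer $\bot$ if the prefix contains a 1 or if a mark has been reached in the current pass, and answer 0 otherwise. By Eq. (2), this reproduces the dialogue up to the last mark, where the request points at $j$. Thus $|\mathcal H|\le f(k,r)$.

Before the first mark, the answers are those for $J=\infty$. The first mark is therefore at most $k_0$. List the marks in order, repeating the last one to reach length $r+1$. There are at most $k_0k^r$ such lists.

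Finally, by Eq. (2), the first request that distinguishes $j$ from $j+1$ must point at one of them. That value then lies in $\mathcal H$. ∎

### B.2 Blocks That Hide the Selection

A *bag* of size $\lambda$ is a list of $\lambda$ vectors in the unit ball of $\mathbb R^\lambda$, with $\lambda$-bit coordinates. A *bag problem* consists of a vector $w$ in the same ball and two distributions $P_0,P_1$ over bags, such that:

- every vector $v$ that occurs has $|\langle w,v\rangle|\ge1/\lambda$;
- bags from $P_0$ contain no vector with $\langle w,v\rangle>0$;
- bags from $P_1$ contain at least one.

A *tester* receives labeled samples from both distributions and one challenge bag. Its *advantage* is the probability that it outputs 1 on a challenge from $P_1$, minus that probability on a challenge from $P_0$. A random bag problem is *$S$-hard* if every tester circuit of size at most $S$ has average advantage at most $1/S$ in absolute value.

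**Lemma B.2** (after Klivans and Sherstov, 2009). *For all large $\lambda$ there is an $S$-hard random bag problem of size $\lambda$. Here $S=2^{\lambda^{\Omega(1)}}$ under subexponential LWE, and $S$ is any fixed polynomial in $\lambda$ under polynomial LWE.*

*Proof.* Represent residues by $0,\dots,p-1$ and draw a secret $z$. Encrypt a bit $\sigma$ as $(x,y)$, where $y=\langle x,z\rangle+e+\sigma p/2\bmod p$. For $h=0,\dots,\ell p$, define the integers

$$\xi_h=y-\langle x,z\rangle-p/2+hp,\qquad g_h=(p/4)^2-\xi_h^2 .$$

We have $\xi_h\equiv e+(\sigma-1)p/2\pmod p$, so $g_h\neq0$. If $\sigma=0$, every $|\xi_h|$ is at least $3p/8$, and every $g_h$ is negative. If $\sigma=1$, then $h=\lfloor(\langle x,z\rangle+e+p/2)/p\rfloor$ is in range and gives $\xi_h=e$, so $g_h>0$.

Each $g_h$ is quadratic in $z$. It is thus the inner product of $(1,z)\otimes(1,z)$ with an integer vector computed from $(x,y,h)$. Divide all these vectors by a power of two $Z=\mathrm{poly}(\ell)$ that exceeds their norms. The inner products then have absolute value at least $Z^{-2}$.

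Take $\ell=\lfloor\lambda^{1/C}\rfloor$ for a large constant $C$. Pad the coordinates with zeros, and pad the bag by repeating a vector. This gives a bag problem of size $\lambda$, in which $P_\sigma$ comes from encryptions of $\sigma$.

Each bag is computed from one LWE sample by a circuit of size $\mathrm{poly}(\lambda)$. If the samples are uniform, then $P_0=P_1$. A tester of size $S(\ell)/\mathrm{poly}(\lambda)$ therefore has advantage at most $2/S(\ell)$ in absolute value. ∎

### B.3 The Reduction

**The task.** Set

$$D=\lfloor(\gamma\lambda)^{-2}\rfloor,\qquad M=\lfloor T/\lambda\rfloor,\qquad\alpha=8\epsilon\le\tfrac12 .$$

For large $T$ we have $M\ge16$. Draw independent hard bag problems $(w_i,P_0^i,P_1^i)$ for $i\in[D]$. A question is generated in three steps.

1. Draw a uniform topic $i\in[D]$.
2. With probability $1-\alpha$ set $J=\infty$. Otherwise draw $J$ uniformly from $[M]$.
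3. Fill the $M$ blocks with independent bags, taking block $J$ from $P_1^i$ and the others from $P_0^i$. Embed their vectors in the $i$-th group of $\lambda$ coordinates of $\mathbb R^{\lambda D}$.

With $w^*=(w_1,\dots,w_D)/\sqrt D$, this selection task has margin $1/(\lambda\sqrt D)\ge\gamma$ and dimension at most $\gamma^{-2}$.

Let $\tau=\mathrm{poly}(T)$ bound the running time of the learner and its parser, and the number of questions including the free ones. We enforce this bound, the limit of $r$ undos, and in part (b) the limits $n$ and $k$, on all inputs. By Lemma B.2 and the choice of $\lambda$, we may take $S$ larger than any fixed polynomial in $T$. We allow $n_0\le D/(16\alpha)$ free annotated questions, which covers the number in the theorem for large $T$.

Let $p_i$ be the probability that the output parser is correct on a fresh question of topic $i$ conditioned on $J\ne\infty$. Since $\Pr[J\ne\infty]=8\epsilon$, success implies

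$$\frac1D\sum_ip_i\ge\frac34\cdot\frac78=\frac{21}{32}.\tag{3}$$

**A game for topic $i$.** Fix a budget $Q_0$, possibly infinite, and run the learner.

- It *wins* at once if a free question has topic $i$ and $J\ne\infty$.
- It wins at once if one of its first $Q_0$ requests on topic $i$ is a hit.
- It loses at once if it attempts a further request on topic $i$.
- If it finishes, draw a test question of topic $i$ with $J\ne\infty$. It wins if its parser selects a step in block $J$.

Let $Q_i$ count the annotations on topic $i$ in an uninterrupted run. Then

$$p_i\le\Pr[\text{win}]+\Pr[Q_i>Q_0].\tag{4}$$

The game can be run without $w_i$. Until it stops, all answers on topic $i$ are given by Eq. (2), and all free parses of topic $i$ are zero.

In the *blind game*, every bag of topic $i$ is drawn from $P_0^i$, including block $J$. Answers still follow Eq. (2).

**Lemma B.3.** *The winning probabilities in the two games differ by at most $1/16$.*

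*Proof.* The original game uses at most $\tau+1$ bags from $P_1^i$. Replace them by bags from $P_0^i$, one at a time.

Consider two consecutive hybrids. By averaging, we can fix the following without decreasing the absolute difference between them: the coins of the learner and its parser, all topics, all values of $J$, and all questions and gold parses of other topics. These are independent of the $i$-th bag problem.

What remains is a circuit of size $\mathrm{poly}(T)$. Its inputs are labeled samples from $P_0^i$ and $P_1^i$, together with the one bag on which the hybrids differ. It is a tester, so the difference is at most $1/S$. The total is at most $(\tau+1)/S\le1/16$. ∎

In the blind game, the value of $J$ on a question of topic $i$ is independent of that question and of the past. The test is won with probability at most $1/M\le1/16$. The free questions give a win with probability at most $\alpha n_0/D\le1/16$. Writing $h_i$ for the probability of winning by a hit in the blind game, Eq. (4) and Lemma B.3 give

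$$p_i\le\tfrac3{16}+h_i+\Pr[Q_i>Q_0].\tag{5}$$

**Proof of Theorem 5.3(a).** Let $Q_0=\lfloor Q^*\rfloor$, where

$$Q^*=\max\Big\{\frac1{16\alpha},\Big(\frac M{32\alpha}\Big)^{\frac1{r+1}}\Big\}.$$

In the blind game, condition on the learner's coins, the past, and a new question of topic $i$. The learner now follows a deterministic strategy, cut off at its remaining budget. By Lemma B.1, it makes a hit with probability at most $\alpha k_0Q_0^r/M$. Its expected number of requests on this question is at least $(1-\alpha)k_0\ge k_0/2$. The game allows at most $Q_0$ requests on topic $i$, so summing over questions gives

$$h_i\le2\alpha Q_0^{r+1}/M.$$

Also, the decision to make a first request on a question is independent of its $J$. At most $Q_0$ questions of topic $i$ receive a request, so $h_i\le\alpha Q_0$.

By the choice of $Q^*$, one of these two bounds is at most $1/16$. Eq. (5) and Markov's inequality give $p_i\le\frac14+\mathbb EQ_i/Q^*$. With Eq. (3),

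$$\sum_i\mathbb EQ_i\ge\frac{13}{32}DQ^*=\Omega\Big(\frac1{\lambda^3\gamma^2}\Big[\frac1\epsilon+\Big(\frac T\epsilon\Big)^{\frac1{r+1}}\Big]\Big).$$

Some task attains this average. For large $T$, one more factor of $\lambda$ absorbs the constant. ∎

**Proof of Theorem 5.3(b).** Take $Q_0=\infty$. Each question has topic $i$ with probability $1/D$, so Lemma B.1 gives

$$h_i\le\frac{n\alpha}D\min\Big\{1,\frac{f(k,r)}M\Big\}.$$

By Eqs. (3) and (5), some $h_i$ is at least $15/32$. Hence

$$n\ge\frac{15D}{32\alpha}\max\Big\{1,\frac M{f(k,r)}\Big\}=\Omega\Big(\frac1{\lambda^3\gamma^2\epsilon}\Big[1+\frac T{f(k,r)}\Big]\Big).$$

The constant is absorbed as before. ∎

### B.4 Consequence for DNF

Apply the construction to an *arbitrary* bag problem, with $D=1$, $\gamma=1/\lambda$, $\epsilon=1/16$ and no free questions. Take $T=\lambda^C$, with $C$ so large that the assumed learner uses at most $Q^*/8$ expected annotations. Let $Q_0=\lfloor Q^*\rfloor$.

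By Eqs. (3) and (4), the learner wins the original game with probability at least $17/32$. It wins the blind game with probability at most $1/8$. Placing the challenge at a uniformly random hybrid position gives one polynomial-time tester with advantage at least $\delta=1/(3(\tau+1))$ on every bag problem.

A DNF formula can be written as $\bigvee_h[\langle w_h,x\rangle>0]$, where $x$ includes a constant coordinate, the weights are polynomially bounded integers, and no inner product is zero. Map $x$ to the bag $(x\otimes e_h)_h$. After scaling and padding, the distributions of this bag given each label form a bag problem of polynomial size.

If one label has probability at least $1/2+\delta/4$, a constant is a weak hypothesis. Otherwise both distributions can be sampled efficiently from examples, and the tester has expected accuracy at least $1/2+\delta/4$. Repetition and validation give a weak learner. Polynomial-time weak learning under all distributions implies polynomial-time PAC learning (Schapire, 1990). This proves Corollary 5.4. ∎

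## C Lower Bound for Statistical Query Learners

We use selection tasks in which all candidates are Gaussian and the right one has a shifted mean (Appendix C.1). A dialogue can only place that candidate in one of a few intervals. Appendix C.2 shows that the shift averages out over such intervals, and Appendix C.3 derives Theorem 5.5.

### C.1 The Task

Set $R^2=320\ln T$ and $d=\lfloor R^2/(576\gamma^2)\rfloor$. Since $\gamma\le1/48$, we have $d\ge R^2$ and $d\ge\ln T/(2\gamma^2)$.

Under the null law $\mathbb P_0$, the index $J$ is uniform in $[T]$ and $x_1,\dots,x_T$ are independent standard Gaussian vectors in $\mathbb R^d$, independent of $J$. For a unit vector $\theta$, the law $\mathbb P_\theta$ adds $R\theta$ to $x_J$. Under both laws, the user answers as if the gold parse selects step $J$.

The task for $\theta$ is $\mathbb P_\theta$ conditioned on the event

$$\|x_t\|\le3\sqrt d\ \text{ for all }t,\qquad\langle\theta,x_t\rangle\le R/4\ \text{ for }t\ne J,\qquad\langle\theta,x_J\rangle\ge3R/4 .$$

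This event fails with probability at most $T(e^{-d/2}+e^{-R^2/32})\le2T^{-9}$. Put

$$v_t=\frac1{\sqrt2}\Big(\frac{x_t}{3\sqrt d},-1\Big),\qquad w^*=\frac1{\sqrt2}\Big(\theta,\frac R{6\sqrt d}\Big).$$

Then $\langle w^*,v_t\rangle=(\langle\theta,x_t\rangle-R/2)/(6\sqrt d)$. This is a selection task with gold step $J$ and margin $R/(24\sqrt d)\ge\gamma$.

A statistical query defines a function $g(x,J)\in[0,1]$. Apply Lemma B.1 with blocks of one step. For each $x$, it shows that $[T]$ splits into at most $2F+1\le3F$ intervals on which $g(x,\cdot)$ is constant. We call such a function *coarse*. The indicator that a given parser is correct is also coarse. Any random seed of a strategy or parser can be treated as an extra independent part of $x$.

### C.2 Averaging over Intervals

**Lemma C.1.** *Let $m,\nu\ge2$, $\rho=\sqrt{m/d}$ and $\beta=\nu R^2$, and suppose $\beta\rho\le m-1$. Define*

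$$\kappa=6\,T^{2/\nu}\sqrt\nu\,\beta\rho\,e^{\beta\rho}.$$

*Let $\theta$ be uniform on a subset of the sphere of measure at least $e^{-m}$. Then every coarse $g$ satisfies*

$$\big|\mathbb E_\theta\,\mathbb E_{\mathbb P_\theta}g-\mathbb E_{\mathbb P_0}g\big|\le\kappa\sqrt{3F\,\mathrm{Var}_{\mathbb P_0}(g)/T}.$$

*Proof.* Fix a unit vector $u$. On the whole sphere, the mean of $e^{t\langle\theta,u\rangle}$ is at most $e^{t^2/(2d)}$. On the subset, at $t=m/\rho$, we therefore have

$$\mathbb Ee^{t|\langle\theta,u\rangle|}\le2e^me^{m/2}\le e^{2m}.$$

Jensen's inequality gives

$$\mathbb Ee^{t|\langle\theta,u\rangle|}\le e^{2t\rho}\quad\text{for }0\le t\le m/\rho,\qquad\text{and}\qquad\|\mathbb E\theta\|\le2\rho.\tag{6}$$

Let $Z=\langle\theta,\theta'\rangle$ for an independent copy $\theta'$. Then $\mathbb EZ\le4\rho^2$. We use $e^y-1-y\le y^2e^{|y|}/2$, the bound $Z^2\le\rho^2e^{|Z|/\rho}$, and Eq. (6) at $t=\beta+1/\rho$. Since $\beta\ge1$,

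$$\mathbb Ee^{\beta Z}-1\le4\beta\rho^2+\tfrac12\beta^2\rho^2e^{2\beta\rho+2}\le9\beta^2\rho^2e^{2\beta\rho}.\tag{7}$$

For $y\in\mathbb R^d$, define $G_R(y)=\mathbb E_\theta\exp(R\langle\theta,y\rangle-R^2/2)$. The mixture of the laws $\mathbb P_\theta$ has density $G_R(x_J)$ with respect to $\mathbb P_0$.

Gaussian hypercontractivity (Nelson, 1973) states that the Gaussian noise operator with correlation at most $(\nu-1)^{-1/2}$ is a contraction from $L^2$ to $L^\nu$. The operator with correlation $\nu^{-1/2}$ maps $G_{\sqrt\nu R}-1$ to $G_R-1$. By Eq. (7),

$$\|G_R-1\|_\nu\le\|G_{\sqrt\nu R}-1\|_2=(\mathbb Ee^{\beta Z}-1)^{1/2}\le3\beta\rho e^{\beta\rho}.$$

Under $\mathbb P_0$, the variables $G_R(x_j)-1$ are independent and centered. Symmetrization and Khintchine's inequality bound the $L^\nu$ norm of their sum over an interval $I$ by $2\sqrt{\nu|I|}\,\|G_R-1\|_\nu$. There are at most $T^2$ intervals, so

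$$Y=\max_I\frac1{\sqrt{|I|}}\Big|\sum_{j\in I}(G_R(x_j)-1)\Big|$$

satisfies $\|Y\|_2\le\|Y\|_\nu\le\kappa$.

Let $\bar g=g-\mathbb E_{\mathbb P_0}g$. For each $x$, let $\bar g_I$ be its value on the interval $I$ of its partition. The difference in the lemma equals

$$\Big|\mathbb E_x\frac1T\sum_I\bar g_I\sum_{j\in I}(G_R(x_j)-1)\Big|\le\mathbb E_x\Big[Y\sqrt{\frac{3F}T}\Big(\sum_I\frac{|I|}T\,\bar g_I^2\Big)^{1/2}\Big],$$

where we used Cauchy–Schwarz over the intervals. Cauchy–Schwarz over $x$ completes the proof. ∎

### C.3 Proof of Theorem 5.5

We show that the learner fails whenever the parameters satisfy Lemma C.1 and

$$m\ge\ln(40L),\qquad24\,nF\kappa^2\le T,\qquad n\le T^3.\tag{8}$$

Fix a coarse $g$. Let $\mu_0$ and $V$ be its null mean and variance. Let $\mu_\theta$ be its mean under $\mathbb P_\theta$, and $\tilde\mu_\theta$ its mean on the task for $\theta$. Call $\theta$ *exceptional* if $|\mu_\theta-\mu_0|>\sqrt{V/(8n)}$.

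Apply Lemma C.1 separately to the exceptional directions with each sign of $\mu_\theta-\mu_0$. By Eq. (8), each of the two sets has measure less than $e^{-m}$.

If $\theta$ is not exceptional, then $\mu_0$ is a legal oracle answer. Suppose otherwise. Then $\Delta=|\tilde\mu_\theta-\mu_0|$ exceeds both $1/n$ and $\sqrt{\tilde\mu_\theta(1-\tilde\mu_\theta)/n}$, so

$$V\le\mu_0(1-\mu_0)\le\tilde\mu_\theta(1-\tilde\mu_\theta)+\Delta<2n\Delta^2 .$$

As $\Delta>T^{-3}$, we get $|\mu_\theta-\mu_0|\ge\Delta-2T^{-9}\ge\Delta/2>\sqrt{V/(8n)}$, a contradiction.

Now fix the learner's coins and answer each query by its null mean. This fixes $L$ queries and an output parser. The indicator that the parser is correct is one more coarse function, with $\mu_0,V\le1/T$.

Outside a set of directions of measure at most $2(L+1)e^{-m}\le1/10$, all answers are legal and the parser's accuracy is at most

$$1/T+T^{-1/2}+2T^{-9}<1/2.$$

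Averaging over the coins, for some $\theta$ the learner fails with probability at least $9/10$ against the oracle that returns the null mean whenever this is legal. It remains to choose the parameters.

**Part (a).** Take $\nu=\ln T$ and $m=\ln(40L)$. Then $\beta^2\rho^2=O(m\gamma^2\ln^3T)$, so $\beta\rho\le1\le m-1$ when $C$ is large. It follows that $\kappa^2=O(m\gamma^2\ln^4T)$. For small $c$, Eq. (8) holds whenever $n<cT/(F\gamma^2m\ln^4T)$. Its last condition uses $\gamma\ge1/T$.

**Part (b).** Take $\nu=16/\eta$, $\rho=\eta^2/40960$ and $m=\rho^2d$. Then

$$\beta\rho=\tfrac\eta8\ln T,\qquad m=\Omega(\eta^4\gamma^{-2}\ln T).$$

For small $c$ and large $T$, the hypotheses give $m\ge2$, $\beta\rho\le m-1$ and $m\ge\ln(40L)$. Moreover,

$$\kappa^2=9\eta\,T^{\eta/2}\ln^2T\le T^\eta/24$$

for $T\ge T_0(\eta)$. Hence Eq. (8) holds whenever $n<T^{1-\eta}/F$. ∎
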